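# Condensation in the Neural Race: A Phase Transition for Abstraction in Gated Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained on a few combinations of input and output domains sometimes masters all of them, and sometimes memorizes only those it has seen. We determine which happens in the gated linear routing network of Saxe, Sodhani and Lewallen, trained by gradient flow from Gaussian weights of fixed scale $\sigma$. Suppose that there are $M\to\infty$ domains, that the width is much larger than $M$, and that the trained tasks form a $K$-regular expander of large girth. We prove that a network which has fit a fraction $x$ of the target on its trained tasks produces the fraction $(x-\kappa_K\sigma^3)_+$ on almost all other tasks, for an explicit constant $\kappa_K$. Thus the network memorizes up to a finite capacity, and learns the rest abruptly through one shared representation. At a small enough scale, independent of $M$, three randomly chosen tasks per domain suffice. Without the shared weight matrix, no bounded number of tasks per domain suffices at any fixed scale.

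## 1. Introduction

Multi-task networks are built with shared components in the hope that they will acquire knowledge that is independent of any one task. Sharing makes such abstraction possible, but does not force it. A wide network can fit every trained task separately, and the dynamics of learning decide whether it does so.

Saxe, Sodhani and Lewallen (2022) isolated this question in a gated linear network that routes $M$ input domains to $M$ output domains. They solved its dynamics from weights that already encode a shared representation, and argued that shared solutions win a *neural race* because they learn faster. In their simulations, transfer to untrained routes required small initial weights and training on roughly 40% of the routes. Their theory does not locate either boundary. Indeed, their reduced equations do not depend on the number of trained routes.

Here we solve the race from random weights in the limit of many domains. The outcome is governed by a phase transition with the mechanism of Bose–Einstein condensation. The unshared modes can hold only a bounded amount of the target before the shared mode diverges, and the shared mode takes all of the excess.

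We make four contributions. (i) We compute the limiting zero-shot performance and the critical initialization scale (Section 3). (ii) We show that on every expander, $KM$ of the $M^2$ routes suffice at a scale independent of $M$ (Section 4.1). (iii) We prove that the shared weight matrix is necessary for this (Section 4.2). (iv) For structured datasets on symmetric task graphs, we show that the transferred map is a soft-thresholded version of the target (Section 4.3). All proofs are in the appendices.

## 2. Routing Network Framework

The network has input weights $W_1\in\mathbb R^{n\times M}$, a shared matrix $W_2\in\mathbb R^{n\times n}$, and output weights $W_3\in\mathbb R^{M\times n}$. On route $(i,j)$ the gates open only input $j$ and output $i$. The input is then multiplied by $X_{ij}$, where $X=W_3W_2W_1$.

Until Section 4.3, each domain carries one scalar of unit second moment, and the target equals the input. This corresponds to one singular mode of the dataset in Saxe et al. (2022). Giving each domain its own unknown sign yields an equivalent problem.

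The trained routes are the edges $E$ of a $K$-regular bipartite *task graph*. Let $P_{ij}=1/K$ on edges and $0$ elsewhere. Let $J$ be the all-ones matrix, $\Pi=J/M$, and $\Pi^\perp=I-\Pi$. A sequence of task graphs is a *$\lambda$-expander* if $\|P-\Pi\|\le\lambda<1$. Here $\|\cdot\|$ is the operator norm. We write $|\cdot|$ for the Euclidean norm, $s_2$ for the second singular value, $\circ$ for the entrywise product, and $\langle Z\rangle=M^{-1}\sum_{ij}P_{ij}Z_{ij}$ for the average over trained routes. Products inside $\langle\cdot\rangle$ are entrywise.

All weights start as independent $N(0,\sigma^2/n)$ variables and follow gradient flow on $\mathcal L=\frac12\sum_{ij}P_{ij}(1-X_{ij})^2$. Put $(W_3,W_2,W_1)=\sigma(A,W,B)$ and $\varepsilon=\sigma^3$. After rescaling time,

$$\dot A=RB^\top W^\top,\qquad \dot W=A^\top RB^\top,\qquad \dot B=W^\top A^\top R,\tag{1}$$

$$R=P\circ(J-X),\qquad X=\varepsilon AWB.\tag{2}$$

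We measure progress by the nondecreasing quantity

$$\operatorname{fit}(t)=1-\langle(1-X)^2\rangle^{1/2},$$

and stop at the first time $t_x$ at which it reaches a prescribed $x\in(0,1)$.

Unless stated otherwise, $K$, $\sigma$ and $x$ are fixed, while $M\to\infty$ and $n/M\to\infty$ at any rate. Limits are in probability, and "with high probability" means with probability tending to one. Since $K/M\to0$, almost all routes are untrained.

## 3. Gradient Flow Dynamics and Condensation

### 3.1 A single mode from random weights

The growth of one mode is described by a universal function. Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and let $\Lambda e_k=e_{k-1}+e_{k+1}$, with $e_{-1}=0$. Define a vector $\psi(\tau)$, a symmetric operator $H(\tau)$, and the *mode function* $\phi$ by

$$\frac{d\psi}{d\tau}=H\psi,\quad \frac{dH}{d\tau}=\psi\psi^\top,\quad \psi(0)=e_0,\quad H(0)=\Lambda,\qquad \phi=\psi^\top H\psi .\tag{3}$$

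**Lemma 1.** *The solution has a finite blow-up time $\tau_*$. On $[0,\tau_*)$, the function $\phi$ and the entries of $\psi$ and $H$ are convergent power series with nonnegative coefficients. The series $\phi$ is odd, $\phi(\tau)=3\tau+O(\tau^3)$, and $\int_0^{\tau_*}\phi=\infty$.*

Let $\pi_K$ be the Kesten–McKay law, the spectral measure of simple random walk on the $K$-regular tree (McKay, 1981). With $\lambda_K=2\sqrt{K-1}/K$, its density on $[-\lambda_K,\lambda_K]$ is $K\sqrt{\lambda_K^2-u^2}/(2\pi(1-u^2))$. Define

$$f_K(\tau)=\int u\,\phi(\tau u)\,\pi_K(du),\qquad \kappa_K=f_K(\tau_*).\tag{4}$$

For $K\ge3$ we have $\lambda_K<1$, so $\kappa_K$ is finite. By Lemma 1, $\kappa_2=\infty$. The second moment of $\pi_K$ is $1/K$, which gives $f_K(\tau)\ge3\tau/K$, and $K\kappa_K\to3\tau_*$ as $K\to\infty$.

### 3.2 The transition

**Theorem 1.** *Let $K\ge3$, and assume one of the following.*

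- *(a) The task graphs are $\lambda$-expanders whose girth tends to infinity.*
- *(b) The task graph is uniformly random and $K\ge K_0(x)$.*
- *(c) The task graph is uniformly random and $\sigma\le\sigma_0(K)$, where $\sigma_0(K)>0$.*

*Then*

$$\frac1{M^2}\sum_{i,j}\Big(X_{ij}(t_x)-\big(x-\kappa_K\sigma^3\big)_+\Big)^2\longrightarrow0.\tag{5}$$

*Call the $j$th column of $W_2W_1$ the code of input domain $j$. At time $t_x$ the following also hold.*

1. *If $x<\kappa_K\sigma^3$, then $\|W_2\|=O(1)$, and the mean absolute cosine between codes tends to $0$.*
2. *If $x>\kappa_K\sigma^3$, then $\|W_2\|^3/M\to x-\kappa_K\sigma^3$, while $s_2(W_2)=O(1)$. The mean cosine between codes tends to $1$. Moreover, $t_x$ tends to a limit that does not depend on $x$:*
$$t_c=\int_0^{\tau_*}\frac{d\tau}{1-\sigma^3f_K(\tau)}.$$

As $x\to1$, the transferred fraction becomes $\big(1-(\sigma/\sigma_c)^3\big)_+$, with

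$$\sigma_c=\kappa_K^{-1/3}\sim\big(K/3\tau_*\big)^{1/3}.$$

Graphs satisfying (a) exist for every $K\ge3$. One can take a random graph conditioned on a slowly growing girth (see the facts recalled in Appendix C).

A heuristic calculation explains the formula. If the error were equal on all trained routes, we would have $R=\dot\tau P$ for some clock $\tau$. A singular mode of $P$ with value $u$ would then reach strength $\varepsilon\phi(\tau u)$. Writing $1=u_1>u_2\ge\cdots$ for the singular values,

$$\langle X\rangle=\frac{\varepsilon\phi(\tau)}M+\frac\varepsilon M\sum_{m\ge2}u_m\phi(\tau u_m).\tag{6}$$

The first term comes from the constant mode, which acts equally on all routes. The remaining modes have bounded strength, so they contribute nothing to a typical route. Since $\tau<\tau_*$, they can supply at most about $\varepsilon\kappa_K$ of the fit.

On a general graph the errors are not equal and the modes do not decouple. Comparison with (6) is also useless near $\tau_*$, where the weights grow from order $1$ to order $M^{1/3}$ in vanishing time. The main step of the proof, Lemma 5, follows the network through this singularity with estimates that are uniform in $M$ and $n$.

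## 4. Applications and consequences

### 4.1 Shared representations from few tasks

When $\sigma<\sigma_c$, training has two phases. Before $t_c$, the fit improves gradually, the codes stay nearly orthogonal, and nothing transfers. At $t_c$, the training error drops discontinuously in the limit and the codes align. The part of the target memorized in the first phase is missing from the zero-shot output.

At small scales the memorized part is small, and expansion alone is enough.

**Theorem 2.** *For all $K\ge3$, $\lambda<1$, $x\in(0,1)$ and $\theta>0$, there is $\sigma_1>0$ with the following property. For every fixed $\sigma\le\sigma_1$ and every sequence of $\lambda$-expanders, with high probability*

$$M^{-2}\|X(t_x)-xJ\|_F^2\le\theta .$$

Wide networks therefore need no fixed percentage of the routes. Training on $3M$ routes gives any desired mean-square accuracy on all $M^2$.

### 4.2 Impact of architecture

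The matrix $W_2$ adds no expressive power. It nevertheless changes the outcome of learning.

**Theorem 3.** *Fix any $\sigma>0$ and $x\in(0,1)$. In each of the following cases, $t_x$ is finite with high probability and $M^{-2}\|X(t_x)\|_F^2\to0$.*

1. *The shared matrix is removed, so that $X=W_3W_1$. The degree $K$ is any fixed number and the task graphs are arbitrary.*
2. *The shared matrix is present, $K=2$, and the task graph is connected.*

A shared layer of neurons is thus not enough for abstraction from sparse training, whereas a shared matrix of weights is. The second case shows that connectivity of the task graph is also insufficient, and that three is the smallest degree that works for connected graphs.

### 4.3 Impact of initialization on structured data

Now let every domain carry a vector in $\mathbb R^d$, so that each $X_{ij}$ is a $d\times d$ block. As in Saxe et al. (2022), assume that the data correlations are

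$$\Sigma^{yx}=\sum_kS_k\mathbf u_k\mathbf v_k^\top,\qquad \Sigma^x=\sum_kD_k\mathbf v_k\mathbf v_k^\top,$$

for orthonormal bases $(\mathbf u_k)$ and $(\mathbf v_k)$, with $S_k\ge0$ and $D_k>0$. The residual in (2) becomes $R_{ij}=P_{ij}(\Sigma^{yx}-X_{ij}\Sigma^x)$. On symmetric graphs we can treat all data modes together and train to convergence.

**Theorem 4.** *Suppose that the task graphs satisfy (a) and are edge-transitive. Let $n\to\infty$, then $t\to\infty$, then $M\to\infty$. In mean square over routes,*

$$X_{ij}\longrightarrow\sum_k\Big(\frac{S_k}{D_k}-\kappa_K\sigma^3\Big)_+\mathbf u_k\mathbf v_k^\top .$$

*On every trained route, the limit is instead the least-squares map $\sum_k(S_k/D_k)\mathbf u_k\mathbf v_k^\top$.*

Examples of such graphs are the quotients of the cubic tree by the congruence subgroups $\Gamma(2p)$ of the modular group. They are expanders by Selberg's theorem (see Lubotzky, 1994).

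One network can therefore abstract its strong data modes while memorizing its weak ones. In a hierarchical dataset whose broad distinctions are the strongest, an intermediate scale transfers the broad distinctions and none of the fine ones.

## 5. Related Work

**Gated networks and abstraction.** The model and the question come from Saxe et al. (2022), who build on the mode dynamics of Saxe et al. (2014). Jarvis et al. (2025) use the reduction to describe ReLU networks, assuming aligned weights. Yang et al. (2026) solve the dynamics of abstraction for two binary concepts, under a symmetry assumption and with an optimized readout. They also find benefits from depth and small initial weights. These works do not address a growing sparse task graph, where the transition appears.

**Wide linear networks.** The limiting operator $\Lambda$ and the polynomial basis of Appendix B are due to Chizat et al. (2024). Bordelon and Pehlevan (2025) give a related mean-field description. Lemma 3 adapts this construction to operator norm with growing input and output dimensions. We use it only before the singularity.

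**Depth and implicit bias.** Finite-time blow-up at depth three is known to strengthen the bias toward sparse and low-rank solutions (Gissin et al., 2020; Woodworth et al., 2020; Li et al., 2021). Our bounded clock is an instance of that idea. The conservation laws are standard (Arora et al., 2018), and Ji and Telgarsky (2019) used them to align the leading directions of adjacent layers.

**Matrix completion.** Equations (1)–(2) also describe rank-one matrix completion. Kim and Chung (2023) and Ma and Fattahi (2024) prove recovery by gradient descent at depth two. They allow much more general targets, but need a number of observations per row that grows polylogarithmically with the dimension. Bai et al. (2024) study the role of connectivity at vanishing initialization. Our results concern bounded degree and fixed scale, give the exact limiting error, and show that depth two fails in this regime.

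**Condensation.** The saturation argument behind (6) is the classical one for the ideal Bose gas and the spherical model (Berlin and Kac, 1952).

## 6. Conclusion

In wide routing networks, the race between shared and unshared solutions has a sharp outcome. The task graph and the initialization scale set a memorization capacity $\kappa_K\sigma^3$. Whatever is learned beyond it is carried by one direction of the shared weight matrix and transfers to almost every route.

Several cases remain open. On graphs without symmetry, we treat one data mode and stop at a fixed training accuracy, which may be arbitrarily high. For uniformly random graphs of small degree, we prove (5) only at small scales. We also do not treat widths of order $M$ or less, which are closer to the simulations of Saxe et al. (2022), nor greater depth or learned gates.

## A. Preliminaries

For matrices, $o(1)$ and $O(\cdot)$ refer to operator norm. Since $\|W(0)\|\to2$ and $\|A(0)\|,\|B(0)\|\to1$, we may assume that all three squared norms are at most $5$. Gradient flow exists for all time because $\mathcal L\ge0$. We use three elementary facts.

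**Schur bounds.** The Schur test, combined with Cauchy–Schwarz for the second inequality, gives

$$\|P\circ Z\|\le\max_{(i,j)\in E}|Z_{ij}|,\qquad \|P\circ Z\|\le K^{-1/2}\|Z\|.\tag{7}$$

**Conservation.** The matrices $A^\top A-WW^\top$ and $BB^\top-W^\top W$ are constant under (1). Hence

$$\|A^\top A-WW^\top\|\le5,\qquad\|BB^\top-W^\top W\|\le5.\tag{8}$$

**Stability.** On operator-norm balls, the right sides of (1) and (2) are Lipschitz in both operator and Frobenius norm, with constants independent of $M$ and $n$. Gronwall's inequality therefore applies in either norm, uniformly in the dimensions.

*Proof of Lemma 1.* We solve (3) with $\psi\in\ell^2$ and $H-\Lambda$ Hilbert–Schmidt. Picard iteration preserves entrywise nonnegativity, so the solution is nonnegative while it exists. The iterates started from the initial data are polynomials whose coefficients increase to the Taylor coefficients. By induction, they are bounded entrywise by the solution. The Taylor series therefore converges in norm throughout the interval of existence. Its sum solves (3), so it equals the solution.

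Put $q=|\psi|^2$. Then $q'=2\phi\ge0$ and $\phi'=2|H\psi|^2+q^2$. Thus $\phi'(0)=3$ and $q''\ge2q^2$, which forces $\tau_*<\infty$. If $q$ were bounded, then $H-\Lambda$ would be bounded too and the solution would continue. Hence $\int_0^{\tau_*}\phi=\infty$.

Finally, let $Z=\operatorname{diag}((-1)^k)$. The pair $(Z\psi(-\tau),-ZH(-\tau)Z)$ also solves (3), so $\phi$ is odd. ∎

## B. Driven dynamics from random weights

In this appendix we drop (2) and let $R(t)$ in (1) be any continuous $M\times M$ matrix, called the *driver*. The *ideal network* solves (1) with hidden spaces $\mathbb R^M\otimes\ell^2$, starting from

$$\bar A(0)=I\otimes e_0^\top,\qquad\bar W(0)=I\otimes\Lambda,\qquad\bar B(0)=I\otimes e_0 .$$

Its $M\times M$ blocks are indexed by *levels* $k,l\ge0$. For $z<\tau_*$, call a driver *$z$-tame* on a time interval if the ideal solution exists there and satisfies

$$\|\bar A_k\|,\ \|\bar B_k\|\le\psi_k(z),\qquad\|\bar W_{kl}\|\le H_{kl}(z).$$

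These bounds imply $\|\bar A\|,\|\bar B\|\le|\psi(z)|$ and $\|\bar W\|\le\|H(z)\|$. Below, time integrals run from $0$ to $t$, and all clocks start at $0$.

**Lemma 2.** *Let $z<\tau_*$.*

1. *If $\int\|R\|\le z$, then $R$ is $z$-tame and $\|\bar A\bar W\bar B-3\int R\|\le\phi(z)-3z$.*
2. *Suppose that $R=U\operatorname{diag}(\dot\tau_m)\tilde U^\top$, with fixed orthogonal $U,\tilde U$ and $0\le\tau_m\le z$. Then $R$ is $z$-tame and $\bar A\bar W\bar B=U\operatorname{diag}(\phi(\tau_m))\tilde U^\top$.*
3. *Suppose that $R=\dot\tau\Pi+R^\perp$, where $R^\perp=\Pi^\perp R^\perp\Pi^\perp$, $\|R^\perp\|\le\dot\tau$ and $\tau\le z$. With $\zeta=\int\|R^\perp\|$,*
$$\Big\|\bar A\bar W\bar B-\phi(\tau)\Pi-3\int R^\perp\Big\|\le\phi(\zeta)-3\zeta,\qquad\|\Pi^\perp\bar A\|\le|\psi(\zeta)|.$$

*Proof.* (1) The block equations are

$$\dot{\bar A}_k=R\sum_l\bar B_l^\top\bar W_{kl}^\top,\qquad\dot{\bar W}_{kl}=\bar A_k^\top R\bar B_l^\top,\qquad\dot{\bar B}_l=\sum_k\bar W_{kl}^\top\bar A_k^\top R.$$

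Expand the solution in homogeneous degrees in $R$. By induction on $p$, the norm of the degree-$p$ part of each block is at most the degree-$p$ term of $\psi_k$ or $H_{kl}$, evaluated at $\int\|R\|$. Lemma 1 gives convergence and tameness. The product $\bar A\bar W\bar B$ is dominated by $\phi$ in the same way. Its parts of degree zero and one are $0$ and $3\int R$.

(2) If $U=\tilde U=I$, the system consists of $M$ copies of (3) with clocks $\tau_m$. In general, let $O_2$ act as $U$ on even levels and as $\tilde U$ on odd levels. Let $O_1$ do the opposite. The map

$$(\bar A,\bar W,\bar B)\mapsto(U\bar AO_2^\top,\ O_2\bar WO_1^\top,\ O_1\bar B\tilde U^\top)$$

fixes the initial state, preserves block norms, and changes the driver from $R$ to $UR\tilde U^\top$.

(3) The system splits over the ranges of $\Pi$ and $\Pi^\perp$. Apply (2) to the first part and (1) to the second. ∎

**Lemma 3.** *Fix $z<\tau_*$ and $z'<\infty$, and let $n/M\to\infty$. With high probability, the following holds simultaneously for all $z$-tame drivers with $\int\|R\|\le z'$. The driven flow from Gaussian weights exists, its operator norms are bounded by a constant depending only on $z$, and uniformly in the driver and in time,*

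$$AWB=\bar A\bar W\bar B+o(1),\qquad AA^\top=\bar A\bar A^\top+o(1).$$

In particular, the driver may depend on the initial weights.

*Proof.* Write $A_0,W_0,B_0$ for the Gaussian weights. Set $F_{-1}=G_{-1}=0$, $F_0=B_0$, $G_0=A_0^\top$, and

$$G_{k+1}=W_0F_k-G_{k-1},\qquad F_{k+1}=W_0^\top G_k-F_{k-1}.$$

This is the recursion for the orthonormal polynomials $\mathcal U_k$ of the semicircle law on $[-2,2]$. Thus

$$\binom{F_k}{G_k}=\mathcal U_k(\mathbf W)\binom{B_0}{A_0^\top},\qquad\mathbf W=\begin{pmatrix}0&W_0^\top\\W_0&0\end{pmatrix}.$$

For a matrix $Z$ independent of $A_0,B_0$, the Hanson–Wright inequality and a net argument (Vershynin, 2018) show that

$$B_0^\top ZB_0-\tfrac1n(\operatorname{tr}Z)I,\qquad A_0ZA_0^\top-\tfrac1n(\operatorname{tr}Z)I,\qquad A_0ZB_0$$

are all $O(\|Z\|\sqrt{M/n})$ in probability. By the Marchenko–Pastur law, the normalized trace of either diagonal block of $\mathcal U_k(\mathbf W)\mathcal U_l(\mathbf W)$ tends to $\delta_{kl}$. Therefore $F_k^\top F_l$ and $G_k^\top G_l$ both equal $\delta_{kl}I+o(1)$.

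Fix $N$. Let $F=[F_0\ \cdots\ F_N\ 0\ \cdots]$, and define $G$ likewise. Up to $o(1)$, both $F^\top F$ and $G^\top G$ are the projection onto levels at most $N$. On levels below $N$, the recursion gives $W_0F=G\bar W(0)$ and $W_0^\top G=F\bar W(0)$. Define

$$\tilde A=\bar AG^\top,\qquad\tilde B=F\bar B,\qquad\tilde W=W_0+G(\bar W-\bar W(0))F^\top .$$

These matrices have the correct initial values and satisfy the equation for $W$ exactly. Put $\omega_N^2=\sum_{k\ge N}\psi_k(z)^2$. Tameness gives

$$\|\tilde W\tilde B-G\bar W\bar B\|+\|\tilde A\tilde W-\bar A\bar WF^\top\|\le C\omega_N+o(1),$$

where $C$ depends only on $z$. The equations for $A$ and $B$ therefore hold up to an error $(C\omega_N+o(1))\|R\|$. By Gronwall's inequality, the true flow stays within $O(\omega_N)+o(1)$ of $(\tilde A,\tilde W,\tilde B)$.

Up to errors of the same order, $\tilde A\tilde W\tilde B=\bar A\bar W\bar B$ and $\tilde A\tilde A^\top=\bar A\bar A^\top$. Now let $N\to\infty$. ∎

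## C. The memorization phase

Define a clock by

$$\dot\tau=r:=1-\varepsilon f_K(\tau),\qquad\tau(0)=0,$$

and let $t_c\le\infty$ be the time at which it reaches $\tau_*$. On $[0,t_c)$, the quantity $\varepsilon f_K(\tau)$ increases from $0$ to $\min(1,\varepsilon\kappa_K)$. For the true residual (2), put $R^\perp=\Pi^\perp R\Pi^\perp$. Put $\delta=(1-x)/2$.

We use two facts about uniformly random $K$-regular bipartite graphs. First, $\|P-\Pi\|\le\lambda_K+o(1)$ (Brito et al., 2022). Second, the number of cycles of any fixed length is bounded in probability, and the girth exceeds any fixed value with probability bounded away from zero (McKay et al., 2004).

**Lemma 4.** *Under the hypotheses of Theorem 1, there are constants $\gamma\in(0,1)$ and $L$ with the following property. Fix $T<t_c$ with $r(T)\ge\delta$. With high probability, uniformly on $[0,T]$, the weights have operator norms bounded in terms of $T$, and*

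$$\|R-rP\|_F=o(\sqrt M),\qquad R=r\Pi+R^\perp+o(1),\qquad\|R^\perp\|\le(1-\gamma)r,\tag{9}$$

$$\|AWB-\phi(\tau)\Pi\|\le L,\qquad s_2(W)\le L.\tag{10}$$

The constants $\gamma$ and $L$ do not depend on $T$.

*Proof.* **A reference flow.** Drive (1) by $rP$ from the same initial weights. By Lemmas 2 and 3, this flow is bounded and its output is $\hat X=\varepsilon\phi(\tau P)+o(1)$, where $\phi$ acts on singular values.

Suppose that the neighborhood of radius $2k+1$ of an edge $(i,j)$ is a tree. Then $[(PP^\top)^kP]_{ij}$ is the probability that a walk of $2k+1$ steps on the tree ends at a given neighbor of its start. This equals the return probability after $2k+2$ steps, which is $\int u^{2k+2}\pi_K(du)$. All these entries lie in $[0,1]$, and the series for $\phi(\tau(T))$ converges. Hence

$$\phi(\tau P)_{ij}=f_K(\tau)+o(1)$$

on every edge in case (a), and on all but $o(M)$ edges in cases (b) and (c). It follows that the defect $P\circ(J-\hat X)-rP$ is $o(1)$ in operator norm in case (a), and $o(\sqrt M)$ in Frobenius norm in all cases.

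**Case (a).** By stability in operator norm, the true flow stays within $o(1)$ of the reference flow. So its weights are bounded and $R=rP+o(1)$. This step uses only the girth. Expansion now gives (9), with $\gamma=(1-\lambda)/2$.

**Cases (b) and (c).** Take $\gamma=1/2$ in case (b) and $\gamma=(1-\lambda_K)/3$ in case (c). Let $C_T$ be the bound in Lemma 3 for $z=\tau(T)$. Work on the maximal initial subinterval of $[0,T]$ on which all weight norms are at most $C_T+1$ and $\|R^\perp\|\le(1-\gamma)r$. We show that neither inequality becomes an equality.

Stability in Frobenius norm gives $\|R-rP\|_F=o(\sqrt M)$. The matrix $R-rP$ has at most $K$ nonzero entries in each row and column. Therefore

$$\|(R-rP)\Pi\|+\|\Pi(R-rP)\|\le2\sqrt{K/M}\,\|R-rP\|_F=o(1),$$

so that $R=r\Pi+R^\perp+o(1)$. The driver $r\Pi+R^\perp$ has norm $r$, so it is $\tau(T)$-tame. By stability and Lemma 3, the weight norms are at most $C_T+o(1)$. With $\zeta=\int\|R^\perp\|$, Lemma 2 also gives

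$$AWB=\phi(\tau)\Pi+3\int R^\perp+Z+o(1),\qquad\|Z\|\le\phi(\zeta)-3\zeta.\tag{11}$$

We have $P\circ\Pi=P/M$ and $P\circ R^\perp=R/K+o(1)$. Substitute (11) into (2), multiply on both sides by $\Pi^\perp$, and use (7). This yields

$$\dot\zeta=\|R^\perp\|\le\lambda_K+\frac{3\varepsilon\zeta}K+\frac{\varepsilon(\phi(\zeta)-3\zeta)}{\sqrt K}+o(1).\tag{12}$$

In case (c), the right side is at most $1-3\gamma+\varepsilon\phi((1-\gamma)\tau_*)+o(1)$, while $r\ge1-\varepsilon\kappa_K$. For small $\varepsilon$ we obtain $\|R^\perp\|\le(1-2\gamma)r$, as required.

In case (b), we have $T\le\tau(T)/\delta$ and $3\varepsilon\tau(T)/K\le\varepsilon f_K(\tau(T))\le1$. Hence $T\le\tau_*/\delta$ and $\varepsilon T/K\le1/(3\delta)$. By Lemma 1, there is an absolute constant $c>0$ such that $\phi(\zeta)-3\zeta\le\zeta/\sqrt K$ whenever $\zeta\le cK^{-1/4}$. While this holds, (12) gives $\dot\zeta\le\lambda_K+4\varepsilon\zeta/K+o(1)$, and so

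$$\dot\zeta\le\lambda_Ke^{4/(3\delta)}+o(1),\qquad\zeta\le\frac{\tau_*}\delta\lambda_Ke^{4/(3\delta)}+o(1).$$

Since $\lambda_K\le2/\sqrt K$, for $K\ge K_0(x)$ the value $cK^{-1/4}$ is never reached, and $\|R^\perp\|\le\delta/4\le r/4$. This completes the proof of (9).

**Proof of (10).** In all cases, (9) implies (11) with $\zeta\le(1-\gamma)\tau_*$. Thus $\|AWB-\phi(\tau)\Pi\|\le\phi((1-\gamma)\tau_*)+o(1)$. By (8) and Lemmas 2 and 3,

$$s_2(W)^2\le s_2(A)^2+5\le\|\Pi^\perp A\|^2+5\le|\psi((1-\gamma)\tau_*)|^2+5+o(1).\qquad∎$$

## D. The condensation phase

The next lemma is deterministic. It concerns the true flow (1)–(2), started from weights whose squared operator norms are at most $5$.

**Lemma 5.** *Fix $K$, $L\ge1$ and $\gamma,\delta\in(0,1)$. There are constants $C$ and $\eta_0>0$, depending only on these, with the following property. Let $0<\eta\le\eta_0$, $\varepsilon\le L$ and $\Phi\ge\eta^{-6}$, and let $M$ be sufficiently large given $\eta$ and $\Phi$. Suppose that at some time $t_0\le L$, for some $\rho\in[2\delta,1]$,*

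- *(H1) $s_2(W)\le L$ and $\|AWB-\Phi\Pi\|\le L$;*
- *(H2) $\|R-\rho\Pi-R_0\|\le\eta$, where $R_0=\Pi^\perp R_0\Pi^\perp$ and $\|R_0\|\le(1-\gamma)\rho$;*
- *(H3) $\langle(1-X-\rho)^2\rangle\le\eta^2$.*

*Then there are a time $t_1\le t_0+\eta$ and a continuous function $V$ on $[t_0,t_1]$, with $V(t_1)=\rho-\delta$, such that throughout this interval*

$$\|X-VJ\|_F^2\le C\eta M^2,\qquad|\operatorname{fit}-(1-\rho+V)|\le C\eta^{1/4},\tag{13}$$

$$s_2(W)\le L+1,\qquad\big|\varepsilon\|W\|^3/M-V\big|\le C\eta.\tag{14}$$

*Proof.* All constants below depend only on $K,L,\gamma,\delta$.

**Step 1: separating the leading direction.** Let $w=\|W\|$, with unit singular vectors $h,g$, and write $W=whg^\top+W_\perp$. Put

$$a=Ah,\qquad b=B^\top g,\qquad A_\perp=A(I-hh^\top),\qquad B_\perp=(I-gg^\top)B.$$

While $s_2(W)\le L+1$, the conservation laws (8) give

$$\|A_\perp\|,\ \|B_\perp\|\le C,\qquad\big||a|^2-w^2\big|\le5,\qquad\big||b|^2-w^2\big|\le5.\tag{15}$$

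With $\alpha=\sqrt{\varepsilon w}\,a$ and $\beta=\sqrt{\varepsilon w}\,b$, we have the exact decompositions

$$X=\alpha\beta^\top+Y,\qquad R=Q-P\circ(\alpha\beta^\top),$$

where $Y=\varepsilon A_\perp W_\perp B_\perp$ and $Q=P\circ(J-Y)$. In particular, $\|Y\|\le C$ and $|Q_{ij}|\le CP_{ij}$.

On edges, define $p_{ij}=\alpha_i\beta_j$ and $m_{ij}=(\alpha_i+\beta_j)/2$. Set

$$\mu=\langle m\rangle,\qquad V=\frac{|\alpha|^2+|\beta|^2}{2M},\qquad\chi=1-\frac{\mu^2}V .$$

The quantity $\chi$ measures how far the leading direction is from being uniform across domains:

$$|\alpha-\mu\mathbf 1|^2+|\beta-\mu\mathbf 1|^2=2M\chi V.\tag{16}$$

At time $t_0$, (H1) gives $wab^\top=\Phi\Pi+O(1)$. By (15), it follows that $w_0:=w(t_0)\ge\frac12\eta^{-2}$. After changing the signs of $h$ and $g$ if necessary, both $a/|a|$ and $b/|b|$ lie within $C/\Phi$ of $\mathbf 1/\sqrt M$. For large $M$ we therefore have, at $t_0$,

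$$\mu>0,\qquad\chi\le\eta,\qquad V\le\eta,\qquad\max|p_{ij}|\le C\Phi(\Phi^{-1}+M^{-1/2})^2\le\eta.\tag{17}$$

Let $[t_0,t_1]$ be the maximal interval on which

$$t\le t_0+\eta,\qquad s_2(W)\le L+1,\qquad w\ge w_0/4,\qquad\chi\le\sqrt\eta,\qquad V\le\rho-\delta.\tag{18}$$

On this interval $w$ is a simple singular value, so $h$ and $g$ can be chosen smoothly. Also $\mu$ stays positive. We will show that the first four inequalities remain strict.

**Step 2: the fast dynamics.** Differentiating $Wg=wh$ and $W^\top h=wg$ gives

$$\dot w=a^\top Rb,\qquad w\dot h=A_\perp^\top Rb+W_\perp\dot g,\qquad w\dot g=B_\perp R^\top a+W_\perp^\top\dot h .$$

By (15), $|\dot h|+|\dot g|\le C\|R\|$. Moreover,

$$\dot a=wRb+A_\perp\dot h,\qquad \dot b=wR^\top a+B_\perp^\top\dot g.$$

Introduce the fast time $\xi=\int_{t_0}^tw$, and let a prime denote $d/d\xi$. Then

$$\alpha'=\nu\alpha+R\beta+e_\alpha,\qquad\beta'=\nu\beta+R^\top\alpha+e_\beta,\qquad|e_\alpha|+|e_\beta|\le C\sqrt{\varepsilon/w}\,\|R\|,\tag{19}$$

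where

$$\nu=\frac{w'}{2w}=\frac{\alpha^\top Q\beta-M\langle p^2\rangle}{2\varepsilon w^3}\le C.$$

**Step 3: a maximum principle.** Let $p_*=\max_E|p_{ij}|$. By (7), $\|R\|\le C+p_*$. For an edge $(i,j)$, put

$$\Delta=\sum_kP_{ik}\beta_k^2+\sum_kP_{kj}\alpha_k^2 .$$

Then $2|p_{ij}|\le\alpha_i^2+\beta_j^2\le K\Delta$. Cauchy–Schwarz gives $|(Q\beta)_i|+|(Q^\top\alpha)_j|\le C\sqrt\Delta$. From (19),

$$p_{ij}'=2\nu p_{ij}+\beta_j(Q\beta)_i+\alpha_i(Q^\top\alpha)_j-\Delta p_{ij}+O(\|R\|\sqrt\Delta).$$

At an edge where $|p_{ij}|=p_*\ge1$, it follows that

$$|p_{ij}|'\le C\Delta-p_*\Delta+Cp_*\sqrt\Delta .$$

Since $\Delta\ge2p_*/K$, the right side is negative once $p_*$ exceeds a constant. Together with (17), this proves

$$p_*\le C,\qquad\|R\|\le C.\tag{20}$$

**Step 4: the memorized part is frozen.** Direct differentiation gives

$$\dot W_\perp=A_\perp^\top RB_\perp^\top-h\dot h^\top W_\perp-W_\perp\dot g\,g^\top,$$

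$$\dot A_\perp=RB_\perp^\top W_\perp^\top-A_\perp\dot h\,h^\top-a\dot h^\top,$$

and the symmetric formula for $B_\perp$. Thus $\|\dot W_\perp\|\le C$, and $s_2(W)\le L+C\eta<L+1$.

The term $a\dot h^\top$ may have a large norm, but we can control its individual rows. At all times, the $i$th row of $A$ satisfies

$$\varepsilon\frac d{dt}|A_{i\cdot}|^2=2\sum_jP_{ij}(1-X_{ij})X_{ij}\le\frac12.\tag{21}$$

The columns of $B$ satisfy the same bound. Hence $\varepsilon a_i^2$ and $\varepsilon b_j^2$ are bounded, and

$$|\dot Y_{ij}|\le C\varepsilon(1+|a_i|+|b_j|)\le C.$$

With (17), this shows that $|Y_{ij}(t)-X_{ij}(t_0)|\le C\eta$ on every edge. By (7), (H2) and (H3),

$$\|Q-\rho\Pi-R_0\|\le C\eta,\qquad\langle(1-Y-\rho)^2\rangle\le C\eta^2.\tag{22}$$

**Step 5: the leading direction stays uniform.** By (15) and (20), the errors in (19) have norm at most $Cw^{-2}\sqrt{MV}\le C\eta\sqrt{MV}$. Averaging (19) and using (22),

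$$\frac{\mu'}\mu=\nu+\rho-\frac{\langle pm\rangle}\mu+O(\eta).\tag{23}$$

Let $\bar\alpha,\bar\beta$ be the means of the entries of $\alpha,\beta$. Then $\bar\alpha\bar\beta\le\mu^2\le(\bar\alpha^2+\bar\beta^2)/2$, so

$$M^{-1}\alpha^\top(\rho\Pi+R_0)\beta\le\rho\mu^2+(1-\gamma)\rho(V-\mu^2)=\rho V(1-\gamma\chi).$$

Consequently,

$$\frac{V'}{2V}\le\nu+\rho-\gamma\rho\chi-\frac{\langle p^2\rangle}V+C\eta.\tag{24}$$

The nonlinear terms in (23) and (24) nearly cancel. Take variances and covariances over the edges. We have $|\langle p\rangle|\le V$ and $\operatorname{Var}m\le\chi V$. By (16),

$$0\le V-\langle p\rangle=\tfrac12\langle(\alpha_i-\beta_j)^2\rangle\le2\chi V.$$

Using Cauchy–Schwarz and completing the square in $\sqrt{\operatorname{Var}p}$, we obtain

$$\begin{aligned}\frac{\langle pm\rangle}\mu-\frac{\langle p^2\rangle}V&=\frac{\langle p\rangle(V-\langle p\rangle)}V+\frac{\operatorname{Cov}(p,m)}\mu-\frac{\operatorname{Var}p}V\\&\le2\chi V+\frac{V\operatorname{Var}m}{4\mu^2}\le3\chi V.\end{aligned}$$

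Since $\chi'=(1-\chi)(V'/V-2\mu'/\mu)$ and $\chi\le1/2$, we conclude that

$$\chi'\le(6V-\gamma\rho)\chi+C\eta.\tag{25}$$

**Step 6: growth.** Put $y=\mu/\sqrt w$. By (20), $|\operatorname{Cov}(p,m)|/\mu\le C\sqrt\chi$. Equations (23) and (18) then give

$$y'/y\ge\rho-V-C\sqrt\chi-C\eta\ge\delta/2 .$$

By (15), both $My^2/(\varepsilon w^2)$ and $MV/(\varepsilon w^3)$ lie in $[\frac12,2]$. For any two fast times $\xi\le\xi_1$ in the interval, it follows that

$$w(\xi_1)\ge\tfrac12e^{\delta(\xi_1-\xi)/2}w(\xi),\qquad V(\xi)\le32e^{-3\delta(\xi_1-\xi)/2}.$$

The first inequality gives $w\ge w_0/2$ and

$$t_1-t_0=\int\frac{d\xi}w\le\frac4{\delta w_0}<\eta.$$

The second gives $\int V\,d\xi\le C$. Gronwall's inequality applied to (25) now yields

$$\chi\le e^{6\int V\,d\xi}\Big(\chi(t_0)+\frac{C\eta}{\gamma\rho}\Big)\le C\eta<\sqrt\eta.$$

Thus the first four inequalities in (18) are strict at $t_1$, and $V(t_1)=\rho-\delta$.

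**Step 7: the output.** From (16) and $\chi\le C\eta$,

$$\|\alpha\beta^\top-VJ\|_F\le C\sqrt\eta\,M,\qquad\langle|p-V|\rangle\le C\sqrt\eta .$$

Since $\|Y\|_F\le C\sqrt M$, the first bound in (13) follows. By (20), we also have $\langle(p-V)^2\rangle\le C\sqrt\eta$. On edges,

$$1-X=(\rho-V)+(1-Y-\rho)+(V-p),$$

so (22) gives the second bound in (13). Finally, (14) follows from (15) and (18). ∎

## E. Proofs of the theorems

### E.1 Theorem 1

Since $\langle(1-X-r)^2\rangle=\frac KM\|R-rP\|_F^2$, Lemma 4 gives, on each interval $[0,T]$ to which it applies,

$$\langle(1-X-r)^2\rangle=o(1),\qquad\operatorname{fit}=\varepsilon f_K(\tau)+o(1).\tag{26}$$

**The case $x<\varepsilon\kappa_K$.** Choose $T<t_c$ with $x<\varepsilon f_K(\tau(T))\le1-\delta$. With high probability $t_x\le T$, so the weights are bounded at $t_x$. Thus $\|X\|_F^2=O(M)$, which proves (5).

The sum of the squared inner products of the codes is also $O(M)$. By (26), all but $o(M)$ inputs $j$ have an edge with $X_{ij}\ge x/2$. Since $\|A\|$ is bounded, their codes have norms bounded away from zero. Hence the mean absolute cosine tends to $0$.

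**The case $x\ge\varepsilon\kappa_K$.** Here $t_c<\infty$, and $r>1-\varepsilon\kappa_K\ge2\delta$ on $[0,t_c)$. Enlarge the constant $L$ of Lemma 4 so that it exceeds $1$, $t_c$ and $\varepsilon$. Given a small $\eta$, choose $t_0\in(t_c-\eta,t_c)$ such that

$$\Phi:=\phi(\tau(t_0))\ge\eta^{-6},\qquad\rho:=r(t_0)\le1-\varepsilon\kappa_K+\eta .$$

By (9), (10) and (26), the hypotheses of Lemma 5 hold with high probability. The fit at $t_0$ is $1-\rho+o(1)<x$. The fit at $t_1$ is at least $1-\delta-C\eta^{1/4}>x$. Hence $t_x\in[t_0,t_1]$, and (13) gives

$$V(t_x)=x-\varepsilon\kappa_K+O(\eta^{1/4}).$$

The constants do not depend on $\eta$, which is arbitrary. So (13) proves (5), (14) proves the claims about $W_2$, and $t_x\to t_c$.

Finally, suppose that $x>\varepsilon\kappa_K$. The $j$th column of $WB$ is $\sqrt{w/\varepsilon}\,\beta_jh+O(1)$. At $t_x$ we have $w\to\infty$, and $\mu$ is bounded away from zero. By (16), $\beta_j\ge\mu/2$ for all but an $O(\eta)$ fraction of the inputs. Their codes align with $h$, so the mean cosine tends to $1$. ∎

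### E.2 Theorem 2

We may assume $\lambda>0$. Given a small $\eta$, choose $t_0<\tau_*$ with $\Phi:=\phi(t_0)=\eta^{-6}$. By Lemmas 2 and 3, the flow driven by $P$ is bounded on $[0,t_0]$. As in the proof of (10), at time $t_0$ it satisfies

$$\|AWB-\Phi\Pi\|\le\phi(\lambda\tau_*)+o(1),\qquad s_2(W)^2\le|\psi(\lambda\tau_*)|^2+5+o(1).$$

By (7), this flow solves (1)–(2) up to an operator-norm defect of at most $C_\eta\varepsilon$. For small $\varepsilon$, stability keeps the true flow within $C'_\eta\varepsilon$ of it.

For all sufficiently small $\varepsilon$, the true flow therefore satisfies $\|X(t_0)\|\le\eta$, and it satisfies (H1) with a constant $L\ge\max(1,\tau_*)$ that depends only on $\lambda$. Hypotheses (H2) and (H3) follow with $\rho=1$, $R_0=P-\Pi$ and $\gamma=1-\lambda$.

Apply Lemma 5 with $\delta=(1-x)/2$. As before, $t_x\in[t_0,t_1]$ and $V(t_x)=x+O(\eta^{1/4})$. Thus $M^{-2}\|X(t_x)-xJ\|_F^2\le C\sqrt\eta$, which is at most $\theta$ for small $\eta$. ∎

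### E.3 Theorem 3

(1) The flow is $\dot W_3=RW_1^\top$ and $\dot W_1=W_3^\top R$. It conserves $D=W_3^\top W_3-W_1W_1^\top$. Initially $W_3W_3^\top=\sigma^2I+o(1)$ and $W_3W_1=o(1)$. So with high probability, the quadratic form of $D$ is at least $\sigma^2/2$ on unit vectors in the $M$-dimensional row space of $W_3(0)$.

Since $W_3^\top W_3\succeq D$, we have $W_3W_3^\top\succeq\frac12\sigma^2I$ at all times. Therefore

$$\dot{\mathcal L}\le-\|W_3^\top R\|_F^2\le-\frac{\sigma^2}K\mathcal L,$$

and $t_x=O(1)$. As in (21), the squared norms of the rows of $W_3$ and the columns of $W_1$ grow at rate at most $1/2$. The entries of $X$ are thus bounded up to $t_x$, and by (7) so is $\|R\|$. Gronwall's inequality then bounds $\|W_1\|$ and $\|W_3\|$. Hence $\|X(t_x)\|_F^2=O(M)$.

(2) The graph is a cycle of length $2M$. The part of the proof of Lemma 4 that uses only the girth gives bounded weights and (26) on every fixed time interval. Since $\kappa_2=\infty$, the first case of Appendix E.1 applies for every $\sigma$ and $x$. ∎

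### E.4 Theorem 4

The matrix $\phi(\tau P)$ is a block of an odd function of the adjacency matrix. By edge-transitivity, it takes the same value on every edge. That value is

$$\hat f_M(\tau)=\langle\phi(\tau P)\rangle=\frac1M\sum_mu_m\phi(\tau u_m).$$

Define clocks by $\dot\tau_k=S_k-\varepsilon D_k\hat f_M(\tau_k)$. The function $\hat f_M$ increases from $0$ to $\infty$ on $[0,\tau_*)$. So $\tau_k$ increases to the value $\tau_k^\infty<\tau_*$ at which $\varepsilon\hat f_M(\tau_k^\infty)=S_k/D_k$.

Apply Lemma 2(2), with $Md$ in place of $M$, to the driver $P\otimes\sum_k\dot\tau_k\mathbf u_k\mathbf v_k^\top$. This driver is tame, and its ideal output is

$$\varepsilon\sum_k\phi(\tau_kP)\otimes\mathbf u_k\mathbf v_k^\top.\tag{27}$$

By the choice of clocks, the residual of (27) is exactly the driver. Lemma 3 and stability show that the true output converges to (27) as $n\to\infty$, for fixed $M$ and $t$. Letting $t\to\infty$ proves the claim about trained routes.

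By the walk count in Appendix C, the even moments of the singular values of $P$ converge to those of $\pi_K$. Since $u_m\le\lambda$ for $m\ge2$, it follows that

$$\hat f_M(\tau)-\phi(\tau)/M\to f_K(\tau)\quad\text{uniformly on }[0,\tau_*).$$

Along any subsequence on which $\tau_k^\infty\to\bar\tau$, we therefore have

$$\varepsilon\phi(\tau_k^\infty)/M\to S_k/D_k-\varepsilon f_K(\bar\tau)\ge0.$$

If $\bar\tau<\tau_*$, this limit is zero and $S_k/D_k<\varepsilon\kappa_K$. If $\bar\tau=\tau_*$, it equals $S_k/D_k-\varepsilon\kappa_K$. In both cases it equals $(S_k/D_k-\varepsilon\kappa_K)_+$.

Finally, $\phi(\tau P)-\phi(\tau)J/M$ has operator norm at most $\phi(\lambda\tau_*)$. Its mean square over routes is thus $O(1/M)$, which completes the proof. ∎
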